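# What Spectral Attention Learns: Noisy Eigenvalues Determine the Graph Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral attention denoises a graph with weights that depend only on the eigenvalues of its noisy adjacency matrix. Different graphs can share their eigenvalues, so one expects the optimal weights to reflect only the spectra of the training graphs. We show that they can determine the entire training distribution. Add symmetric Gaussian noise with variance $\sigma^2$ off the diagonal and $\tau^2$ on it. Unless $\tau^2=2\sigma^2$, the laws of the noisy spectra of non-isomorphic graphs are linearly independent, at every graph size and every noise level. When only the edges are perturbed, it follows that the optimal spectral attention function determines the training distribution up to isomorphism. We also show that polynomially many noisy spectra suffice to count the copies of any fixed subgraph exactly. The proof reconstructs a graph from the smallest gap at an avoided crossing of two eigenvalues.

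## 1 Introduction

A denoiser is a summary of the distribution on which it was trained, and its architecture limits what that summary can contain. Khalafi et al. (2026) studied this for attention on graphs. They showed that standard attention scores learn one averaged matrix. They then introduced *spectral attention*, in which this matrix may depend on the noisy eigenvalues, and attributed its advantage to the variation of spectra across the data.

We ask how much of the training distribution optimal spectral attention retains. In particular, does it distinguish two training distributions whose clean spectra have the same law? For noise from the Gaussian orthogonal ensemble (GOE), its frequency response cannot, by rotation invariance. Gaussian graph diffusion models, however, perturb the edges and leave the diagonal at zero (Niu et al., 2020; Jo et al., 2022). We show that this small difference reverses the answer.

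Our argument has three steps. We first (i) convert the noise into a random diagonal, which is possible whenever the noise is not GOE. We then (ii) show that the resulting eigenvalue density has square-root singularities at avoided crossings, and that distinct singularities cannot cancel. Finally, we (iii) recover a whole connected component from the position of one singularity.

Our contributions are the following.

- **C1. A complete spectral invariant.** For Gaussian Wigner noise other than GOE, the law of the noisy spectrum determines every graph, and every distribution on simple graphs, up to isomorphism.
- **C2. What spectral attention learns.** For Gaussian edge noise, the optimal spectral attention function at a single noise level determines the training distribution.
- **C3. Sample complexity.** Any fixed subgraph can be counted exactly from polynomially many noisy spectra. Identifying the whole graph can require exponentially many.

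### 1.1 Literature review

**Graphs determined by spectra.** Whether almost all graphs are determined by their eigenvalues is a long-standing question (van Dam and Haemers, 2003). Xiang (2026b) proved the version that also uses the spectrum of the complement. Xiang (2026a) studied all matrices built from the adjacency by linear combinations, matrix products and entrywise products. Their spectra can determine almost all graphs, but not all graphs. Exact spectra also determine graphs with suitably generic weights or edge lengths (Halbeisen and Hungerbühler, 2000; Gutkin and Smilansky, 2001). Our result has no exceptional graphs. It also does not read the graph off a known perturbation: the noise is never observed, and for $\sigma>0$ the laws being compared have the same null sets.

**Spectral and random features.** Spectral invariant graph neural networks use eigenspace projections as well as eigenvalues, yet they cannot count 4-cliques or 8-cycles (Gai et al., 2025). Random node inputs increase the expressive power of message passing (Abboud et al., 2021; Kanatsoulis and Ribeiro, 2024). Closest in aim to our work are Welke et al. (2023), who sample homomorphism counts to obtain a representation that is complete in expectation. These methods process the graph itself. We obtain completeness from lists of eigenvalues alone, and we know of no earlier result of this kind for finite graphs.

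## 2 Recovering Graphs from Their Noisy Spectra

**Problem Setup.** Fix $n\ge2$. A matrix is *hollow* if it is symmetric with zero diagonal. A *graph* is a hollow $n\times n$ matrix $A$ with nonnegative entries, and it is *simple* if its entries are 0 or 1. We write $A^\pi$ for its relabeling by a permutation $\pi$, $A[I]$ for the subgraph induced on $I$, and $A[k]$ for $A[\{1,\dots,k\}]$. We set $\langle X,Y\rangle=\operatorname{tr}(XY)$.

The noise $\mathcal E$ is symmetric, with independent centered Gaussian entries on and above the diagonal. Their variance is $\sigma^2\ge0$ off the diagonal and $\tau^2\ge0$ on it. Define
$$\kappa=\tau^2-2\sigma^2 .$$
GOE noise has $\kappa=0$. *Edge noise* has $\tau=0<\sigma$.

Write $\tilde A=A+\mathcal E=\tilde U\tilde\Lambda\tilde U^\top$, with the eigenvalues in decreasing order, and let $P_A$ be the law of $\tilde\Lambda$. For a finitely supported graph distribution $\mathcal D$, let $P_{\mathcal D}=\sum_A\mathcal D(A)P_A$.

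### 2.1 Noise Separates Cospectral Graphs

The star $K_{1,4}$ and the graph $C_4\sqcup K_1$ both have spectrum $(2,0,0,0,-2)$. To first order, noise moves the top eigenvalue by $u^\top\mathcal Eu$, where $u$ is the top unit eigenvector. This shift has variance $2\sigma^2+\kappa\sum_iu_i^4$, and the sum equals $5/16$ for the star and $1/4$ for the other graph. Small noise with $\kappa\neq0$ therefore separates this pair. Our main theorem extends this to all graphs, their mixtures, and all noise levels. It is proved in Appendix B.4.

**Theorem 1 (Completeness).** *If $\kappa\ne0$ and $A_1,\dots,A_N$ are pairwise non-isomorphic graphs on $n$ vertices, then $P_{A_1},\dots,P_{A_N}$ are linearly independent. Hence $P_{\mathcal D}=P_{\mathcal D'}$ if and only if $\mathcal D$ and $\mathcal D'$ give the same mass to every isomorphism class. If $\kappa=0$, then $P_A$ depends only on the spectrum of $A$.*

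**Remark 1.** The theorem covers edge noise, identically distributed entries ($\tau=\sigma>0$), and the Gaussian Anderson model ($\sigma=0<\tau$). It also gives a complete metric for graph generators. The maximum mean discrepancy between $P_{\mathcal D}$ and $P_{\mathcal D'}$, for any characteristic kernel on $\mathbb R^n$, vanishes only when the two distributions of unlabeled graphs coincide.

### 2.2 From Noisy Spectra to Spectral Attention

Spectral attention estimates $A$ by $\tilde Uh(\tilde\Lambda)\tilde U^\top$. By Proposition 2 of Khalafi et al. (2026), the expected squared Frobenius error is minimized by
$$h^\star_{\mathcal D}(\tilde\Lambda)=\mathbb E\big[\tilde U^\top A\tilde U\mid\tilde\Lambda\big].$$
We use only the diagonal of $h^\star_{\mathcal D}$, its frequency response, which does not depend on the signs chosen for the eigenvectors. The next theorem is proved in Appendix B.5.

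**Theorem 2.** *Consider edge noise at any fixed level $\sigma>0$. If the diagonals of $h^\star_{\mathcal D}$ and $h^\star_{\mathcal D'}$ agree almost everywhere, then $\mathcal D$ and $\mathcal D'$ give the same mass to every isomorphism class. Under GOE noise, the diagonal of $h^\star_{\mathcal D}$ depends only on the law of the clean spectrum.*

**Remark 2.** Using $h^\star_{\mathcal D'}$ on data from $\mathcal D$ has excess loss $\mathbb E\|h^\star_{\mathcal D}-h^\star_{\mathcal D'}\|_F^2$. Under edge noise, every change of the unlabeled distribution therefore has a strictly positive cost, even the replacement of a graph by a cospectral one. Standard attention scores cannot have this property. Their optimum $\mathbb E[\tilde U^\top A\tilde U]$ consists of only $n^2$ linear statistics of $\mathcal D$.

## 3 How Avoided Crossings Reveal the Graph

Call a polynomial on symmetric matrices *invariant* if it is unchanged by orthogonal conjugation. Equivalently, it is a polynomial in the power sums $\operatorname{tr}X^j$. For invariant $p$, hollow $A$ and $g\sim N(0,I_n)$, put
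$$Sp(A)=\mathbb E\,p(A+\operatorname{diag}g),$$
and let $S_kp$ be the homogeneous part of $Sp$ of degree $k$ in $A$.

Our noise is formally GOE noise plus a diagonal of variance $\kappa$. The following lemma removes the GOE part, even when $\kappa$ is negative (Appendix B.1).

**Lemma 1 (Reduction to diagonal noise).** *Let $\kappa\ne0$.*

*(a) For every invariant $p$, every $k$ and every $\alpha\ge0$, there is an invariant $q$ with $\mathbb E\,q(A+\mathcal E)=S_kp(A)$ whenever $\|A\|_F^2=\alpha$. If $p$ is a fixed product of power sums, $\sigma,\tau$ are fixed and $\alpha\le n^2$, then $q$ can be taken of degree at most $2\deg p$, with coefficients $n^{O(1)}$ in the power sums.*

*(b) If a finite combination $\sum_Ac_AP_A$ vanishes, then $\sum_{A:\|A\|_F^2=\alpha}c_A\,Sp(A)=0$ for every $\alpha$ and every invariant $p$.*

This leads us to the map $d\mapsto\operatorname{spec}(A+\operatorname{diag}d)$ of the additive inverse eigenvalue problem (Friedland, 1977). Fix a bound on the weights, take $R$ large, and let
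$$\mathcal W_R=\{\lambda\in\mathbb R^n:\lambda_k-\lambda_{k+1}>R\text{ for all }k\}.$$
As shown in Appendix B.2, each $\lambda\in\mathcal W_R$ is the spectrum of $A+\operatorname{diag}d$ for exactly one decreasing vector $d=d_A(\lambda)$. Define
$$\rho_A(\lambda)=\det\frac{\partial d_A}{\partial\lambda}>0,\qquad \mu_A=\sum_{\pi\in S_n}\rho_{A^\pi}.$$
Then $\mu_A$ is the density on $\mathcal W_R$ of the image of Lebesgue measure under this map.

Now let the two largest eigenvalues approach each other. Coupled eigenvalues typically stop at a positive distance, an avoided crossing (von Neumann and Wigner, 1929). Write
$$\lambda=(z+\sqrt w,\ z-\sqrt w,\ y_3,\dots,y_n),\qquad y=(z,y_3,\dots,y_n),$$
and let $\Omega_L\subset\mathbb C^{n-1}$ be the set of $y$ whose coordinates are more than $L$ apart. The function $\Gamma_A(y)$ in the next lemma is the square of half the smallest gap (Appendix B.2).

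**Lemma 2 (The gap function).** *For $L$ large compared with $R$, there is a holomorphic function $\Gamma_A=\Gamma_{A^{(12)}}=A_{12}^2+O(1/L)$ on $\Omega_L$ with the following property. For real decreasing $y\in\Omega_L$ and $R^2<w<4R^2$,*
$$\rho_A(\lambda)+\rho_{A^{(12)}}(\lambda)=\frac{\sqrt w\,f_A(w,y)}{\sqrt{w-\Gamma_A(y)}},\tag{1}$$
*where $f_A(\cdot,y)$ is holomorphic on $|w|<4R^2$.*

To leading order, the gap measures a single edge. Its dependence on the remaining eigenvalues, however, determines the whole component of that edge (Appendix B.3).

**Lemma 3 (One gap determines a component).** *Suppose that $A_{12}>0$ and $A_{13}\ne A_{23}$. Suppose also that the component of vertex 1 is $\{1,\dots,m\}$ and that $A[k]$ is connected for all $k\le m$. If a graph $H$ satisfies $\Gamma_H=\Gamma_A$, then $H$ or $H^{(12)}$ has the form $A[m]\sqcup H'$.*

Since distinct square-root singularities cannot cancel, these lemmas give the following result (Appendix B.4).

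**Proposition 1.** *For finitely many pairwise non-isomorphic graphs $A$ and all sufficiently large $R$, the functions $\mu_A$ are linearly independent on $\mathcal W_R$.*

## 4 Counting Subgraphs with Noisy Eigenvalues

The region $\mathcal W_R$ is very unlikely to be sampled, so one might suspect that the extra information is visible only in rare events. For local structure this is not so. Let $\operatorname{ind}(F,A)$ be the number of vertex sets that induce a copy of $F$ in $A$. The next theorem is proved in Appendix B.6.

**Theorem 3 (Subgraph counting).** *Fix a simple graph $F$ and $\sigma,\tau$ with $\kappa\ne0$. There is a constant $C$ with the following property. For every $n\ge2$ and every number of edges, there is a symmetric polynomial $q$ of degree at most $C$ such that all simple graphs $A$ with these parameters satisfy*
$$\mathbb E\,q(\tilde\Lambda)=\operatorname{ind}(F,A),\qquad \mathbb E\,q(\tilde\Lambda)^2\le n^C .$$
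*Consequently, $n^{O(1)}$ independent noisy spectra of an unknown simple graph determine $\operatorname{ind}(F,A)$ exactly with probability at least $1-1/n$.*

Polynomially many samples do not always identify the whole graph, and Theorem 1 does not extend to discrete edge noise (Appendix B.7).

**Proposition 2.** *(a) For even $n\ge6$, $\sigma\ge1$ and any $\tau$, the total variation distance between $P_{C_n}$ and $P_{C_{n/2}\sqcup C_{n/2}}$ is at most $(e/\sigma)^{n/2}$.*

*(b) For edge-flipping noise and $n\ge5$, two different distributions of unlabeled simple graphs have the same law of the noisy spectrum.*

## 5 Conclusions

The eigenvalues of a graph do not determine it, but their fluctuations under Gaussian noise do, with GOE as the only exception. Under edge noise, optimal spectral attention therefore encodes the full distribution of unlabeled training graphs. Every fixed subgraph count is already visible in moments of bounded degree. What an eigenvalue-based model can learn thus depends on the symmetries of the noise as well as on the architecture.

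## A Limitations and Future Directions

Theorem 2 concerns the population optimum, and we make no empirical claim about trained networks. We prove it for edge noise only, whereas Theorem 1 covers every $\kappa\ne0$. The constant in Theorem 3 comes from a finite-dimensionality argument and is not explicit.

Two questions remain open. Does the optimal pointwise filter of graph convolutional attention also determine the training distribution? And does the law of the spectrum under edge flips determine every individual graph, even though it does not determine mixtures?

## B Proofs

### B.1 Proof of Lemma 1

Let
$$\mathcal L=\tfrac12\sum_{i<j}\partial_{ij}^2+\sum_i\partial_{ii}^2,\qquad \mathcal L_d=\sum_i\partial_{ii}^2 .$$
The operator $\mathcal L$ is the Laplacian of the Frobenius metric, so it preserves invariant polynomials. For every polynomial $q$,
$$\mathbb E\,q(A+\mathcal E)=\big(e^{\kappa\mathcal L_d/2}e^{\sigma^2\mathcal L}q\big)(A),$$
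where both exponential series terminate.

We may assume that $p$ is homogeneous of degree $j$. The part of $p(A+\operatorname{diag}d)$ of degree $2i$ in $d$ has Gaussian mean $S_{j-2i}p(A)$, and the parts of odd degree have mean zero. For a form $f(d)$ of degree $2i$,
$$(e^{\kappa\mathcal L_d/2}f)(0)=\kappa^i\,\mathbb Ef(g),\qquad \mathbb E\big[\|g\|^{2r}f(g)\big]=\chi_r(n+2i)\,\mathbb Ef(g),$$
where $\chi_r(x)=x(x+2)\cdots(x+2r-2)$. The second identity follows from polar coordinates.

Set $q_{r,\alpha}=e^{-\sigma^2\mathcal L}[(\operatorname{tr}X^2-\alpha)^rp]$. Since $A$ is hollow, $\operatorname{tr}(A+\operatorname{diag}d)^2=\|A\|_F^2+\|d\|^2$. Hence, when $\|A\|_F^2=\alpha$,
$$\mathbb E\,q_{r,\alpha}(A+\mathcal E)=\kappa^r\sum_{0\le i\le j/2}\chi_r(n+2i)\,\kappa^i\,S_{j-2i}p(A).\tag{2}$$

**Part (a).** Use (2) for $0\le r\le j/2$. Each $\chi_r$ is monic of degree $r$, so the matrix $(\chi_r(n+2i))_{r,i}$ has the Vandermonde determinant $\prod_{i<i'}2(i'-i)$. This is nonzero and independent of $n$, so the inverse matrix has entries polynomial in $n$. Solving the system gives $q$.

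The bound on the coefficients follows because $\mathcal L$ acts on products of power sums with coefficients polynomial in $n=\operatorname{tr}X^0$. Indeed,
$$\mathcal L\operatorname{tr}X^a=\frac a2\sum_{b=0}^{a-2}\operatorname{tr}X^b\operatorname{tr}X^{a-2-b}+\binom a2\operatorname{tr}X^{a-2},\qquad \langle\nabla\operatorname{tr}X^a,\nabla\operatorname{tr}X^b\rangle=ab\operatorname{tr}X^{a+b-2}.$$

**Part (b).** The binomial theorem and (2) give the power series identity
$$\sum_{r\ge0}\frac{t^r}{r!}\,\mathbb E\,q_{r,0}(A+\mathcal E)=\frac{e^{t\|A\|_F^2}}{(1-2\kappa t)^{n/2}}\sum_i\Big(\frac{\kappa}{1-2\kappa t}\Big)^iS_{j-2i}p(A).$$
Multiply by $c_A$ and sum over $A$. The left side becomes zero. Distinct exponentials are linearly independent over the rational functions, so for each $\alpha$,
$$\sum_{A:\|A\|_F^2=\alpha}c_A\sum_ix^i\,S_{j-2i}p(A)=0\quad\text{at }x=\frac{\kappa}{1-2\kappa t}.$$
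Since $\kappa\ne0$, these values of $x$ fill an interval, and the polynomial in $x$ vanishes identically. Setting $x=1$ finishes the proof. ∎

### B.2 Proof of Lemma 2

Let $\beta\ge1$ bound all the weights under consideration. We allow $A$ to be any complex hollow matrix with entries of modulus less than $2\beta$. We take $R$ large in terms of $n,\beta$, and then $L$ large in terms of $n,\beta,R$. The same choices serve for smaller matrices.

We use the following consequence of Cauchy's estimates and the contraction principle. Suppose a holomorphic map is $\mathrm{id}+O(\epsilon)$ on a polydisc of radius 2, with $\epsilon$ small. Then the center has exactly one preimage in the polydisc. This preimage depends holomorphically on the data, and the Jacobian there is $1+O(\epsilon)$.

**Separated eigenvalues.** Suppose the coordinates of $d\in\mathbb C^n$ are more than $R/2$ apart. By Gershgorin's theorem, $A+\operatorname{diag}d$ has one simple eigenvalue $\lambda_k$ within $O(1)$ of each $d_k$. The Schur complement onto coordinate $k$ improves this to $\lambda_k=d_k+O(1/R)$. Inverting gives $d_A(\lambda)$ and $\rho_A=1+O(1/R)$, which are real analytic on $\mathcal W_R$ and holomorphic in $A$.

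For real $A$, the vector $d_A(\lambda)$ is real by uniqueness. By Weyl's inequality, any real $d$ producing the spectrum $\lambda\in\mathcal W_R$ lies within $O(1)$ of $\lambda$ after sorting. It is therefore a permutation of some $d_{A^\pi}(\lambda)$. This justifies the definitions of $\rho_A$ and $\mu_A$.

**One close pair.** Write
$$d=(\zeta+s,\zeta-s,d_3,\dots,d_n),\qquad\delta=(\zeta,d_3,\dots,d_n),$$
with $|s|<8R$ and $\delta\in\Omega_{L/2}$. There are two eigenvalues $z\pm\sqrt w$ near $\zeta$, and one eigenvalue $y_k$ near each $d_k$. For $x-\zeta$ bounded, the Schur complement of $xI-A-\operatorname{diag}d$ onto the first two coordinates has determinant
$$(x-\zeta)^2-s^2-A_{12}^2+O(1/L).$$
Contour integration shows that $y$ and $w$ are holomorphic, with
$$y=\delta+O(1/L),\qquad w=s^2+A_{12}^2+O(1/L).$$

For fixed $s$, invert $\delta\mapsto y$ on $\Omega_L$ and put $J=\det(\partial\delta/\partial y)$. Then $w=W(s)$, with $A$ and $y$ as parameters. By Rouché's theorem, $W'$ has exactly one zero $s_*$ in $|s|<6R$, and $s_*=O(1/L)$. Define
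$$\Gamma_A(y)=W(s_*).$$
This function is holomorphic in $(A,y)$ and equals $A_{12}^2+O(1/L)$. Swapping vertices 1 and 2 replaces $s$ by $-s$, so $\Gamma_A=\Gamma_{A^{(12)}}$.

The holomorphic function $(W-\Gamma_A)/(s-s_*)^2$ is $1+O(1/L)$ on the circle $|s|=6R$, and hence inside it. Therefore
$$W=\Gamma_A+\theta^2,\qquad\theta=s+O(1/L),\tag{3}$$
with $\theta$ holomorphic. By Rouché's theorem, $\theta$ has a holomorphic inverse $s(\theta)$ on $|\theta|<4R$.

**The density.** Take real data as in the lemma. The two values $\theta=\pm\sqrt{w-\Gamma_A}$ give two real diagonals with spectrum $\lambda$. The first has $s>0$ and is $d_A(\lambda)$. The second has $s<0$ and is $d_{A^{(12)}}(\lambda)$ with its first two entries swapped.

The linear maps $(s,\delta)\mapsto d$ and $(\sqrt w,y)\mapsto\lambda$ coincide. Each Jacobian therefore has absolute value
$$J\,\Big|\frac{\partial s}{\partial\sqrt w}\Big|=\frac{\sqrt w\,\psi(\theta)}{|\theta|},\qquad\psi(\theta)=J(s(\theta))\,s'(\theta).$$
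This proves (1) with $f_A=\psi(\theta)+\psi(-\theta)$. Being even in $\theta$, this function is holomorphic in $\theta^2=w-\Gamma_A$ on $|w-\Gamma_A|<16R^2$, a disc that contains $|w|<4R^2$. ∎

**Three further properties.** We record these for later use.

1. The set $\Omega_L$ is connected. It is stable under dilation by factors at least 1, and any compact path of vectors with distinct coordinates lies in it after a large dilation.

2. If $A=C\sqcup H$ with $C$ on the first $m\ge2$ vertices, then
$$\Gamma_A=\Gamma_C,\qquad\rho_A(\lambda)=\rho_C(\lambda_1,\dots,\lambda_m)\,\rho_H(\lambda_{m+1},\dots,\lambda_n).\tag{4}$$

3. Distant vertices decouple. Let $X=A+\operatorname{diag}d$, and let $d_k\to\infty$ with the other coordinates bounded. The eigenvalue near $d_k$ is then $d_k+o(1)$, and $\det(xI-X)/(x-d_k)$ converges locally uniformly to the characteristic polynomial with vertex $k$ deleted. By Cauchy's estimates, the inverse maps, Jacobians and critical values above converge as well. Thus, uniformly in $A$,
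$$\Gamma_A\to\Gamma_{A-k}\ \text{ as }y_k\to\infty\ (k\ge3),\qquad\rho_A\to\rho_{A[n-1]}\ \text{ as }\lambda_n\to-\infty.\tag{5}$$

### B.3 Proof of Lemma 3

Let $M_A(y)$ be the hollow matrix defined by
$$\tfrac{d}{dt}\Gamma_{A+tE}(y)\big|_{t=0}=\langle M_A(y),E\rangle\quad\text{for all hollow }E.$$
Let $X_A(y)$ be the matrix $A+\operatorname{diag}d$ at the critical point $s=s_*$.

**Step 1: $M_A$ commutes with $X_A$.** Keep $A$ fixed. For symmetric $X$ near $X_A(y)$, define
$$\Psi(X)=w(X)-\Gamma_A(y(X)).$$
This depends only on the eigenvalues of $X$. Differentiating along $e^{tT}Xe^{-tT}$ with $T$ antisymmetric shows that $\nabla\Psi$ commutes with $X$.

On the matrices $A+\operatorname{diag}d$, equation (3) gives $\Psi=\theta^2$, and $\theta=0$ at $X_A(y)$. Hence $\nabla\Psi$ is hollow at that point. Differentiating the identity $\Psi(X_{A+tE}(y))=\Gamma_{A+tE}(y)-\Gamma_A(y)$ now gives $\nabla\Psi=M_A$.

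**Step 2: adding a distant vertex.** Let $G$ be a graph on $k\ge2$ vertices. Let $G|a$ be obtained by adding a vertex with weight vector $a\in[0,\beta]^k$. Write
$$X_{G|a}=\begin{pmatrix}X'&a\\a^\top&t\end{pmatrix},\qquad M_{G|a}=\begin{pmatrix}M'&u\\u^\top&0\end{pmatrix}.$$
Let $y_{k+1}\to\infty$ with the other coordinates fixed. Then $t=y_{k+1}+O(1)$ and $X'$ stays bounded. Also $M'\to M_G$, by (5) and Cauchy's estimates. Step 1 gives
$$M'a+tu=X'u,\qquad X'M'-M'X'=ua^\top-au^\top .$$
Hence $u=-t^{-1}M'a-t^{-2}X'M'a+O(t^{-3})$, and $X'M'$ is symmetric up to $O(1/t)$.

The derivative of $\Gamma_{G|a}$ with respect to $a$ in a direction $v$ is $2v^\top u$. Putting $\Delta=av^\top+va^\top$, we obtain
$$\partial_v\Gamma_{G|a}=-t^{-1}\langle M',\Delta\rangle-t^{-2}\operatorname{tr}(X'M'\Delta)+O(t^{-3}).$$
If $\Delta$ is diagonal, the first term is exactly zero because $M'$ is hollow. For the same reason, the diagonal of $X'$ drops out of the second term. Therefore, uniformly in $a$ and bounded $v$,
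$$y_{k+1}\,\partial_v\Gamma_{G|a}\to-\langle M_G,\Delta\rangle,\tag{6}$$
$$y_{k+1}^2\,\partial_v\Gamma_{G|a}\to-\tfrac12\langle M_G,\Delta G+G\Delta\rangle\quad\text{if $\Delta$ is diagonal.}\tag{7}$$

**Step 3: the only possible ambiguity.** Call $G$ *nondegenerate* if no nonzero real hollow $E$ satisfies $\langle M_G(y),E\rangle=0$ for all $y$. Call $\Delta$ *invisible* if it is diagonal and $\Delta G+G\Delta=0$. For nondegenerate $G$, we claim the following.

- (i) If $\Gamma_{G|a}=\Gamma_{G|b}$, then $aa^\top-bb^\top$ is invisible.
- (ii) If $G|a$ is degenerate, then $av^\top+va^\top$ is invisible for some real $v\ne0$.

For (i), put $\Delta=aa^\top-bb^\top$. Integrating (6) along the segment from $b$ to $a$ gives $\langle M_G,\Delta\rangle\equiv0$, so $\Delta$ is diagonal.

We can then join $b$ to $a$ by a path $a(r)$ in $[0,\beta]^k$ along which the off-diagonal part of $a(r)a(r)^\top$ is constant. If $a$ or $b$ has two positive entries, the two vectors have the same support, and we use $a_i(r)=a_i^rb_i^{1-r}$ on it. Otherwise we use two segments through the origin. Integrating (7) along this path gives $\langle M_G,\Delta G+G\Delta\rangle\equiv0$. The matrix $\Delta G+G\Delta$ is hollow, so it is zero.

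For (ii), degeneracy gives an identity $\langle M',E\rangle+2v^\top u\equiv0$ with $E$ hollow and $(E,v)\ne0$. Letting $y_{k+1}\to\infty$ shows that $E=0$. Thus $v\ne0$ and $\partial_v\Gamma_{G|a}\equiv0$. By (6), the matrix $av^\top+va^\top$ is diagonal, and by (7) it is invisible.

The diagonal entries of an invisible matrix satisfy $\Delta_{ii}=-\Delta_{jj}$ along every edge. If $G$ is connected, such a matrix is therefore zero or has rank $k$. The matrices in (i) and (ii) have rank at most 2. We conclude:

$(*)$ *Let $G$ be connected and nondegenerate, with $k\ge3$. Then $\Gamma_{G|a}=\Gamma_{G|b}$ implies $a=b$, and $G|a$ is nondegenerate whenever $a\ne0$.*

**Step 4: reconstruction.** Suppose $\Gamma_H=\Gamma_A$. By (5), $\Gamma_{H[I]}=\Gamma_{A[I]}$ for every $I$ containing 1 and 2. On two vertices, $\Gamma_{A[2]}=A_{12}^2$. Hence $H_{12}=A_{12}$, and $A[2]$ is nondegenerate.

For $G=A[2]$, invisible means diagonal with trace zero. Let $a=(A_{13},A_{23})$ and $b=(H_{13},H_{23})$. By (i),
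$$a_1a_2=b_1b_2,\qquad a_1^2+a_2^2=b_1^2+b_2^2 .$$
The entries are nonnegative, so $a$ and $b$ agree up to order. Replacing $H$ by $H^{(12)}$ if necessary, we have $H[3]=A[3]$.

The graph $A[3]$ is nondegenerate by (ii). Indeed, the equations $a_2v_1+a_1v_2=0$ and $a_1v_1+a_2v_2=0$ force $v=0$, since $a_1^2\ne a_2^2$.

Induction with $(*)$ now shows that, for all $k\le m$, $H[k]=A[k]$ and $A[k]$ is nondegenerate. Finally, for $l>m$, apply $(*)$ to the vertex set $\{1,\dots,m,l\}$. It shows that in $H$, as in $A$, vertex $l$ has no neighbor among $1,\dots,m$. ∎

### B.4 Proofs of Proposition 1 and Theorem 1

**Proposition 1.** A nontrivial relation among the $\mu_A$ is a relation
$$\sum_Hc_H\rho_H=0\quad\text{on }\mathcal W_R\tag{8}$$
over finitely many labeled graphs, where $c\ne0$ is invariant under relabeling. Choose such a relation with $n$ minimal. Since $\rho_H>0$, its support contains a graph with an edge.

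*The relation splits according to $\Gamma$.* Since $\Omega_L$ is connected, the finitely many distinct functions among the $\Gamma_H$ take distinct values on a nonempty open set of real decreasing $y$. Fix such a $y$. Using $c_H=c_{H^{(12)}}$ and (1), we get
$$\sum_\gamma\frac{f_\gamma(w)}{\sqrt{w-\gamma}}=0\quad\text{for }R^2<w<4R^2,\qquad f_\gamma=\sum_{H:\Gamma_H(y)=\gamma}c_Hf_H(\cdot,y).$$
All the points $\gamma$ lie in the disc $|w|<4R^2$, where every $f_\gamma$ is holomorphic. Continue the identity along a loop that winds once around one $\gamma$ and around no other. Only that term changes sign, so it vanishes. By real analyticity on $\mathcal W_R$, every $A$ in the support satisfies
$$\sum_{H:\Gamma_H=\Gamma_A}c_H\rho_H=0\quad\text{on }\mathcal W_R.\tag{9}$$

*Choice of $A$.* We find $A=C\sqcup A'$ in the support, with $C$ on the first $m\ge2$ vertices, such that every graph of the support occurring in (9) has the form $C\sqcup H'$ or $C^{(12)}\sqcup H'$.

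Suppose first that some graph in the support has an edge $ij$ and a third vertex $l$ with $A_{il}\ne A_{jl}$. Relabel $i,j,l$ as $1,2,3$, and order the rest of their component so that each vertex has an earlier neighbor. Lemma 3 then applies.

Otherwise, in every graph of the support, any path $i,j,l$ satisfies $A_{il}=A_{jl}=A_{ij}$. Every component is then a clique with constant weight. Choose $A$ with such a clique $C$ on its first $m\ge2$ vertices. If $\Gamma_H=\Gamma_A$, then $H_{12}=A_{12}$ by (5), and claim (i) of Appendix B.3 gives $H_{1l}H_{2l}=A_{1l}A_{2l}$ for all $l\ge3$. So the component of vertex 1 in $H$ is also $C$.

*Descent.* By (4), all graphs $C\sqcup H'$ and $C^{(12)}\sqcup H'$ have gap function $\Gamma_A$. The two forms have equal coefficients. Dividing (9) by the positive function $\rho_C+\rho_{C^{(12)}}$, or by $\rho_C$ if $C=C^{(12)}$, leaves
$$\sum_{H'}c_{C\sqcup H'}\,\rho_{H'}=0 .$$
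If $m=n$, this says $c_A=0$, a contradiction. Otherwise it is a nontrivial relation of the form (8) on $n-m$ vertices, which contradicts minimality. ∎

**Theorem 1.** The case $\kappa=0$ follows from the rotation invariance of GOE. Let $\kappa\ne0$, suppose $\sum_Ac_AP_A=0$, and fix $\alpha$. Let $\nu_A$ be the law of the eigenvalues of $A+\operatorname{diag}g$, listed in uniformly random order.

By Lemma 1(b), all moments of $\sum_{\|A\|_F^2=\alpha}c_A\nu_A$ vanish. This signed measure has Gaussian tails, so its Fourier transform is entire and the measure is zero.

Since $\|g\|^2=\|\lambda\|^2-\alpha$, the density of $\nu_A$ on $\mathcal W_R$ is
$$\frac{e^{(\alpha-\|\lambda\|^2)/2}}{n!\,(2\pi)^{n/2}}\,\mu_A(\lambda).$$
Hence $\sum_{\|A\|_F^2=\alpha}c_A\mu_A=0$, and these coefficients vanish by Proposition 1. This holds for every $\alpha$. ∎

### B.5 Proof of Theorem 2

We use a radial form of Tweedie's formula (Efron, 2011). Write $\tilde A=r\Theta$ with $r=\|\tilde A\|_F$, and let $\omega$ be the spectrum of $\Theta$. Observing $\tilde\Lambda$ is equivalent to observing $(r,\omega)$.

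When $A=0$, the matrix $\tilde A$ is an isotropic Gaussian in the space of hollow matrices, so $r$ and $\Theta$ are independent. Let $\nu_\omega$ be the conditional law of $\Theta$ given $\omega$ in that case. The density of $P_{\mathcal D}$ with respect to $P_0$ is
$$Z_{\mathcal D}(r,\omega)=\sum_A\mathcal D(A)\,e^{-\|A\|_F^2/(4\sigma^2)}\int e^{r\langle A,\Theta\rangle/(2\sigma^2)}\,d\nu_\omega(\Theta).$$
It is positive and smooth in $r\ge0$. Since $\sum_k\omega_k(\tilde U^\top A\tilde U)_{kk}=\langle A,\Theta\rangle$, Bayes' rule gives
$$\sum_k\omega_k\,h^\star_{\mathcal D}(r\omega)_{kk}=2\sigma^2\,\partial_r\log Z_{\mathcal D}(r,\omega).$$

Suppose the two diagonals agree almost everywhere. By Fubini's theorem, $Z_{\mathcal D}/Z_{\mathcal D'}$ is constant in $r$ for almost every $\omega$. Its value at $r=0$ does not depend on $\omega$. Both functions are probability densities, so the constant is 1. Thus $P_{\mathcal D}=P_{\mathcal D'}$, and Theorem 1 applies.

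For GOE noise, conjugate $A$ and $\mathcal E$ by the same orthogonal matrix. This preserves the law of the noise, the spectrum $\tilde\Lambda$ and the diagonal of $\tilde U^\top A\tilde U$, which proves the last claim. ∎

### B.6 Proof of Theorem 3

Let $F$ have $m$ vertices. We may assume $n\ge m$. For an orthogonally invariant Schwartz function $\Phi$ on symmetric matrices, let $T_k\Phi$ be the Taylor term of degree $k$, at $A=0$, of
$$A\mapsto\int_{\mathbb R^n}\Phi(A+\operatorname{diag}d)\,\mathrm dd .$$
For invariant $p$ and $\Phi_p=(2\pi)^{-n/2}p(X)e^{-\|X\|_F^2/2}$, this integral is $e^{-\|A\|_F^2/2}Sp(A)$. Hence
$$T_k\Phi_p=\sum_{0\le i\le k/2}\frac{(-\|A\|_F^2/2)^i}{i!}\,S_{k-2i}p .\tag{10}$$
Let $V_k^n$ be the finite-dimensional space of these polynomials, as $p$ varies.

**Step 1: sums over induced subgraphs lie in $V_k^n$.** Polynomials times the Gaussian are dense in Schwartz space. Averaging over the orthogonal group shows that the $\Phi_p$ are dense among the invariant Schwartz functions. Since $T_k$ is continuous and $V_k^n$ is closed, $T_k\Phi\in V_k^n$ for all such $\Phi$.

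Take $\Phi=\varphi\circ\operatorname{spec}$ with $\varphi\in C_c^\infty(\mathcal W_R)$. The integral above is then $\int\varphi\,\mu_A$. Let $\mu_A^{(k)}(\lambda)$ denote the Taylor term of $\mu_A(\lambda)$ of degree $k$ in $A$. Concentrating $\varphi$ at a point gives $\mu_A^{(k)}(\lambda)\in V_k^n$.

Now send $\lambda_n,\dots,\lambda_{m+1}$ to $-\infty$ in turn. By (5),
$$Q^n_{k,\lambda}(A):=\sum_{|I|=m}\mu^{(k)}_{A[I]}(\lambda_1,\dots,\lambda_m)\in V_k^n.\tag{11}$$
Here the required spacing $R$ depends on $n$. However, $d_{tA}(t\lambda)=t\,d_A(\lambda)$ implies that $\mu_A^{(k)}$ is homogeneous of degree $-k$ in $\lambda$. So (11) holds for every $n$ as soon as $\lambda$ has the spacing required for $m$ vertices.

**Step 2: isolating $F$.** Take $\beta=1$. The Taylor series of $\mu_G(\lambda)$ then converges at every simple graph $G$ on $m$ vertices. By Proposition 1, the functions $G\mapsto\mu_G^{(k)}(\lambda)$ span all functions on the isomorphism classes of such graphs. Expressing the indicator of $F$ in this way gives, for all simple $A$,
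$$\operatorname{ind}(F,A)=\sum_r\gamma_r\,Q^n_{k_r,\lambda^r}(A).\tag{12}$$
The sum is finite, and $\gamma_r,k_r,\lambda^r$ do not depend on $n$.

**Step 3: uniformity in $n$.** Fix one term $Q^n=Q^n_{k,\lambda}$. We show that $Q^n=T_k\Phi_p$ for some $p$ of bounded degree, with coefficients $n^{O(1)}$ in the power sums. This is clear for $k=0$. For $k\ge1$, put $n_0=2k$. The finitely many $n<n_0$ affect only the constants, so let $n\ge n_0$.

Elements of $V_k^n$ are invariant under relabeling, and each of their monomials involves at most $n_0$ vertices. They are therefore determined by their values on matrices $A_0\oplus0$ with $A_0$ of size $n_0$.

Regard $p$ as a formal polynomial in the power sums $t_1,t_2,\dots$, with $\deg t_j=j$. Adding one isolated vertex to $A$ has the same effect on $Sp$ as replacing $p$ by
$$\mathcal Np=\mathbb E\,p(t_1+\xi,\ t_2+\xi^2,\dots),\qquad\xi\sim N(0,1).$$
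Hence
$$T_k\Phi_p(A_0\oplus0)=T_k\Phi_{\mathcal N^{n-n_0}p}(A_0).$$

The restriction of $Q^n$ thus lies in the fixed space $V_k^{n_0}$, and its coefficients are $O(n^m)$ by (11). Fix polynomials whose images form a basis of $V_k^{n_0}$. The restriction then equals $T_k\Phi_{p_0}$, where $p_0$ has bounded degree and coefficients $O(n^m)$.

The operator $\mathcal N-\mathrm{id}$ lowers the degree. On polynomials of bounded degree, $\mathcal N^{-(n-n_0)}$ therefore exists and has entries polynomial in $n$. The polynomial $p=\mathcal N^{-(n-n_0)}p_0$ has the required properties.

**Step 4: estimation.** The number of edges fixes $\alpha=\|A\|_F^2\le n^2$. Combining (12), Step 3, (10) and Lemma 1(a) gives an unbiased estimator $q$ of bounded degree, with coefficients $n^{O(1)}$ in the power sums. We have $|\operatorname{tr}\tilde A^j|\le\sqrt n\,\|\tilde A\|_F^j$ for $j\ge1$, and each fixed moment of $\|\tilde A\|_F$ is $n^{O(1)}$. Hence $\mathbb Eq^2\le n^{O(1)}$.

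For an unknown graph, first estimate the integer $\alpha$ from
$$\mathbb E\operatorname{tr}\tilde A^2=\alpha+n(n-1)\sigma^2+n\tau^2 .$$
Then average the corresponding $q$ over fresh samples. By Chebyshev's inequality, polynomially many samples make both errors smaller than $1/2$ with probability at least $1-1/n$. Rounding gives the exact values. ∎

### B.7 Proof of Proposition 2

**Part (a).** Let $F$ be connected with fewer than $n/2$ edges. No cycle of $F$ can wind around a cycle of length $\ell\ge n/2$, so homomorphisms from $F$ to $C_\ell$ lift to the infinite path. Their number is thus $\ell$ times a constant that depends only on $F$.

The two graphs in the statement therefore receive equally many homomorphisms from $F$. By multiplicativity and Möbius inversion, they also receive equally many injective homomorphisms from every graph with fewer than $n/2$ edges.

We now use the standard Hermite expansion of a Gaussian likelihood ratio (Kunisky et al., 2019). The density of $A+\mathcal E$ relative to $\mathcal E$ is
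$$\prod_{i<j}\ \sum_{a\ge0}\frac{(A_{ij}/\sigma)^a}{a!}\,\mathrm{He}_a(\tilde A_{ij}/\sigma).$$
For a simple graph with $n$ edges, its part of degree $j$ has squared $L^2$ norm $(n/\sigma^2)^j/j!$. Averaging over relabelings of $A$ does not increase this norm and does not change the law of the spectrum.

After averaging, the coefficients of degree less than $n/2$ are determined by the injective counts above, so they agree for the two graphs. The total variation distance is at most half the $L^2$ distance between the averaged densities. It is therefore at most
$$\Big(\sum_{j\ge n/2}\frac{(n/\sigma^2)^j}{j!}\Big)^{1/2}\le(\sigma^{-n}e^n)^{1/2}.$$

**Part (b).** After edge flips the graph is still simple. The laws of the noisy spectra thus lie in a space whose dimension is the number of distinct spectra of simple graphs on $n$ vertices. For $n\ge5$ this is smaller than the number of isomorphism classes, as one sees by adding isolated vertices to the pair in Section 2.1.

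The laws therefore satisfy a nontrivial linear relation, whose coefficients sum to zero. Normalizing its positive and negative parts gives the two distributions. ∎
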